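\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pd}{\mathcal{P}}
\newcommand{\ps}{\mathcal{P}^{+}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
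\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Zeroth-Order Complexity of Constrained Semidefinite Optimization: Frank-Wolfe with Lanczos Is Nearly Optimal in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many function values are needed to minimize a smooth convex stochastic objective over the $N\times N$ positive semidefinite matrices of trace at most one, subject to deterministic or almost sure affine constraints. The zeroth-order Frank-Wolfe methods of Akhtar and Rajawat spend order $N^2$ values on every iteration. We show that, for fixed positive bounds on the smoothness, the variance, the spectral norm of the gradient and the constraint operator, optimality gap $\epsilon$ and mean violation $\delta$ are attained with $\tO(N(\epsilon^{-2}+\delta^{-2}\epsilon^{-1/2}))$ values. We prove that no randomized algorithm does better by more than logarithmic factors, provided that $\epsilon$ is small and $N$ exceeds a constant times $(\epsilon^{-1}+\delta^{-2})\epsilon^{-3/2}$. The second term is the number of Frank-Wolfe iterations multiplied by the cost of one Lanczos run. It is necessary even for a noiseless linear objective with a known constraint, so this work cannot be amortized by skipping or warm-starting linear minimizations. The lower bound follows from a Schatten norm inequality for adaptive measurements of a Gaussian matrix. That inequality also shows that computing $k$ leading eigenvectors to small average accuracy $\gamma$ takes $\Omega(Nk/\sqrt\gamma)$ arbitrary adaptive linear measurements when $N$ exceeds a constant times $k\gamma^{-3/2}$. The results count oracle calls, not arithmetic operations.
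\end{abstract}

\section{Introduction}
The problems studied in this paper are
\begin{center}
\begin{tabular}{c|c}
$\pd$ & $\ps$\\ \hline
\rule{0pt}{3ex}$\min_{\X\in\cc}\ f(\X):=\E[f(\X,\xi)]$ & $\min_{\X\in\cc}\ f(\X):=\E[f(\X,\xi)]$\\[1mm]
s.t. $\bG\X\in\cX$ & s.t. $\bG(\xi)\X\in\cX(\xi)$ almost surely
\end{tabular}
\end{center}
over the set $\cc:=\{\X\in\mathbb S^N:\X\succeq0,\ \tr\X\le1\}$. Here $\mathbb S^N$ is the space of real symmetric matrices, of dimension $m=N(N+1)/2$. The maps $\bG,\bG(\xi)$ are linear, and the sets $\cX,\cX(\xi)$ are closed and convex. The objective can only be evaluated: its gradients are not available.

Akhtar and Rajawat \cite{AR} gave the first zeroth-order (ZO) methods for $\pd$ and $\ps$. Their analysis allows any compact convex domain, and all three of their applications (covariance estimation, clustering and sparsest cut) use a multiple of the set $\cc$ above. Their Frank-Wolfe (FW) algorithms reach accuracy $\epsilon$ with $\cO(m\epsilon^{-2})$ function values for $\pd$ and $\cO(m\epsilon^{-4})$ for $\ps$.

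That work raises two questions. The first concerns the factor $m$, which is enormous in semidefinite programming (SDP). It is observed in \cite[Remark 4]{AR} that sampling fewer directions per iteration leaves the total unchanged. Is a factor $m$ inherent? The second concerns the linear minimization oracle (LMO), which on $\cc$ is an eigenvector computation. The trimmed methods of \cite{AR} skip an LMO call when the gradient has changed little. They save calls in experiments, but no saving is proved. Can the information gathered for one eigenvector be reused for later ones, so that the whole run costs much less than the sum of its parts?

We answer both questions in terms of function values. Once the spectral norm of the gradient is bounded, the right dimension factor is $\sqrt m$. On the other hand, in high dimension no form of reuse saves more than logarithmic factors in the worst case.

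The second answer is the main result, and the difficulty is that a function value is a very flexible query. For a linear objective $\ip{\M,\X}$ it is an arbitrary linear measurement of $\M$. It is exact, it may be dense, and it may depend on all earlier answers. A Krylov method uses measurements in a rigid way, in groups of $N$ that form a product $\M\bv$. We show that nothing substantial is gained by any other use of them.

\subsection{Related Work}
\subsubsection{FW with affine constraints}
Hazan \cite{Hazan} combined FW with approximate eigenvectors to solve SDPs. Affine constraints were treated by smoothing in \cite{HCGM}, with stochastic objectives in \cite{SHCGM}, and with stochastic constraints in \cite{Vlad}. The one-sample rates were improved in \cite{AR} by the momentum estimator of \cite{STORM}. Running $\epsilon^{-2}$ iterations with $\tO(\epsilon^{-1/2})$ Lanczos steps each \cite{KW92} gives the familiar count of $\tO(\epsilon^{-5/2})$ matrix-vector products; see \cite{Sketchy}, and \cite{CDST} for a multiplicative weights method. The classical lower bounds for FW \cite{Jaggi,Lan} count LMO calls. They do not address the cost of implementing a sequence of such calls.

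\subsubsection{Zeroth-order methods}
Projection-free ZO methods without the extra constraints appear in \cite{BG,Sahu}. Gaussian two-point gradient estimators are analyzed in \cite{NS,DJWW}. Their variance is governed by the squared Frobenius norm of the gradient, which can be $N$ times its squared spectral norm. The power method has been run from noisy function values in \cite{Huang}, and \cite{BOS} treats regret for the related bandit problem. The ZO lower bounds of \cite{JNR,Shamir,DJWW} are statistical and rely on randomness in the oracle. Our main lower bound holds for an exact deterministic oracle.

\subsubsection{Query lower bounds for eigenvectors}
Lower bounds on the number of matrix-vector products are known for principal components \cite{SER}, for extreme eigenvalues at high accuracy \cite{BHSW}, and for low-rank approximation \cite{BN,Zhang}. From \cite{BHSW} we take the idea that the unobserved part of a Gaussian instance is again Gaussian. Under matrix-vector queries that part is a smaller matrix of the same kind. Under general measurements it has no such block structure, and a different argument is needed. For general measurements, \cite{LW} treats non-adaptive sketches, and \cite{KW23} bounds the number of rounds when each round has $N^{2-\Omega(1)}$ measurements. We are not aware of an earlier bound that gives the product of dimension, rank and Lanczos depth for fully adaptive linear measurements.

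\subsection{Contributions}
Let $L$, $\sigma^2$ and $L_G$ bound the smoothness, the gradient variance and $\norm{\bG}^2$. Let $\Lambda\ge\max\{\sigma,\epsilon\}$ bound the spectral norm of $\nabla f$ at the point $\bI/(2N)$. For target gap $\epsilon$ and mean violation $\delta$, put
\begin{equation}\label{K0}
K_0:=1+\frac L\epsilon+\frac{L_G}{\delta^2}.
\end{equation}
\begin{itemize}
\item We prove that every randomized algorithm for $\pd$, and hence for $\ps$, needs
\[
\Omega\Big(N\Big(\frac{\sigma^2}{\epsilon^2}+K_0\sqrt{\frac\Lambda\epsilon}\Big)\Big)
\]
function values, if $\epsilon/\Lambda$ is below an absolute constant and $N$ exceeds an absolute constant times $K_0(\Lambda/\epsilon)^{3/2}$ (Theorem \ref{thm:lower}).
\item We give an FW method for both problems that attains this bound, up to logarithms and with $\sigma+L$ in place of $\sigma$, for every $N\ge3$ (Theorem \ref{thm:upper}). It queries only points of $\cc$ and needs no Slater condition. The bounds therefore match for all linear objectives, and more generally when $L=\cO(\sigma+\sqrt{\Lambda\epsilon})$.
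\item We prove an inequality on the spectrum of what can be learned from adaptive measurements of a Gaussian matrix (Theorem \ref{thm:key}). It implies that in high dimension, block Lanczos is optimal up to a factor $\log N$ among all algorithms that compute leading eigenvectors from linear measurements (Corollary \ref{cor:pca}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
Reference & Problem & Function values & Conditions\\ \hline
MOST-FW \cite{AR} & $\pd$ & $\cO(N^2\epsilon^{-2})$ & Slater\\ \hline
MOST-FW$^+$ \cite{AR} & $\ps$ & $\cO(N^2\epsilon^{-4})$ & Slater\\ \hline
\rule{0pt}{2.5ex}Theorem \ref{thm:upper} & $\pd$, $\ps$ & $\tO(N\epsilon^{-5/2})$ & gradient bound $\Lambda$\\ \hline
\rule{0pt}{2.5ex}Theorem \ref{thm:lower} & $\pd$, $\ps$ & $\Omega(N\epsilon^{-5/2})$ & $\epsilon$ small, $N\ge \mathrm{const}\cdot\epsilon^{-7/2}$\\ \hline
\end{tabular}
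\caption{Bounds over $\cc$ for $\delta=\epsilon$ and fixed positive problem constants. The bounds of \cite{AR} do not depend on $\Lambda$.}
\end{table}

Section \ref{sec:alg} describes the algorithm and Section \ref{sec:conv} analyzes it. Section \ref{sec:lower} proves the lower bounds and does not use the algorithm. The appendices contain the proofs of the auxiliary lemmas.

\textbf{Notation:} For matrices, $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_p$ are the spectral, Frobenius and Schatten $p$-norms, and $\ip{\bA,\bB}=\tr(\bA\bB)$. The norm of $\bG$ is taken from the Frobenius norm to the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\tO$ hides powers of $\log(NK_0\Lambda/\epsilon)$. We assume $N\ge3$ and write $\X_0:=\bI/(2N)$. Any $\X,\Y\in\cc$ satisfy $\norm{\X-\Y}_F^2\le2$ and $\norm{\X-\Y}_1\le2$.

\section{Algorithm Development}\label{sec:alg}
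We use the oracles of \cite{AR}.
\begin{itemize}
\item The \emph{stochastic zeroth-order (SZO) oracle} returns the real number $f(\X,\xi)$. The algorithm chooses $\X$, and it chooses whether $\xi$ is a fresh sample or one drawn earlier. It does not see $\xi$.
\item A \emph{constraint sample} provides $\bG(\xi)$ and the projection onto $\cX(\xi)$ for a fresh $\xi$.
\end{itemize}
Problem $\pd$ is the case of $\ps$ in which all constraint samples coincide, so we describe the method for $\ps$.

\subsection{Performance Metrics}
Let $\X^\star$ be an optimal solution. An algorithm is \emph{$(\epsilon,\delta)$-accurate} on a class of instances if, on each of them, it returns a matrix $\X\in\cc$ with
\begin{equation}\label{acc}
\E[f(\X)]-f(\X^\star)\le\epsilon,\qquad \E\big[\dist(\bG(\xi)\X,\cX(\xi))\big]\le\delta,
\end{equation}
where $\xi$ is independent of $\X$. Its SZO complexity is its worst-case number of SZO calls. Computation with known matrices is not counted.

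\subsection{Measuring a Gradient}
For $\norm\W_F=1$ and $\X,\X+\rho\W\in\cc$, smoothness gives
\begin{equation}\label{fd}
\Big|\frac{f(\X+\rho\W,\xi)-f(\X,\xi)}\rho-\ip{\nabla f(\X,\xi),\W}\Big|\le\frac{L\rho}2 .
\end{equation}
Other directions are handled by scaling. Fix a sample $\xi_0$ and let $\M=\nabla f(\X_0,\xi_0)$. The product $\M\bv$ consists of the $N$ measurements $\ip{\M,(\be_i\bv^\top+\bv\be_i^\top)/2}$, so it costs $\cO(N)$ SZO calls.

When forming such products we keep the errors consistent. Each requested direction is orthogonalized in $\mathbb S^N$ against the earlier ones, \eqref{fd} is applied only to the new unit direction, and the answer is assembled by linearity. There are at most $m$ orthonormal directions. Hence all computed products are \emph{exact} products with one symmetric matrix $\tilde\M$ such that
\begin{equation}\label{tau}
\norm{\tilde\M-\M}\le\tau:=\sqrt m\,L\rho/2 .
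\end{equation}
The matrix $\tilde\M$ may depend on the algorithm's random choices, and the proofs allow for this.

\subsection{The Algorithm}
The method writes the gradient as $\M+(\nabla f(\X)-\M)$. The reference $\M$ has small spectral norm and is accessed through products. The remainder has small Frobenius norm and is estimated by random measurements. The ingredients are known, and we name their sources as they appear.

\subsubsection{Reference sample}
Let $0<\beta\le1/2$ and $j_0=\lceil\log_2(1/\beta)\rceil$. Draw up to $J$ candidates for $\xi_0$. For each one, draw a uniform unit vector $\bg$ and accept if $\norm{\tilde\M^{j_0}\bg}\le(4\Lambda)^{j_0}$. Keep the first accepted candidate, or the last one if none is accepted.

\subsubsection{Tracking the remainder}
The momentum estimator of \cite{STORM,AR} with weight $1/k$ is the running average of the matrices $\bD_k(\xi)+\M$, where
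\[
\bD_k(\xi):=k\nabla f(\X_k,\xi)-(k-1)\nabla f(\X_{k-1},\xi)-\M .
\]
We apply the Gaussian estimator of \cite{NS,DJWW} to $\bD_k$. With fresh samples $\xi_{k,i}$ and independent standard Gaussian elements $\W_{k,i}$ of $(\mathbb S^N,\norm\cdot_F)$, set
\begin{equation}\label{track}
\Y_k=\Big(1-\frac1k\Big)\Y_{k-1}+\frac1{kb}\sum_{i=1}^b\ip{\bD_k(\xi_{k,i}),\W_{k,i}}\W_{k,i}.
\end{equation}
Each inner product is approximated through \eqref{fd} with at most six SZO calls. Let $\Gamma:=\Lambda+2L$. Put $\hat\Y_k=\Y_k$ if $\norm{\Y_k}\le18\Gamma$, and $\hat\Y_k=0$ otherwise.

\subsubsection{Linearized constraint}
Let $v(\X,\xi):=\dist^2(\bG(\xi)\X,\cX(\xi))$, and let $v_k$ be the average of $v(\cdot,\xi)$ over $b'$ fresh constraint samples. Define the affine function
\begin{equation}\label{cut}
a_k(\Z):=2v_k(\X_k)+\ip{\nabla v_k(\X_k),\Z-\X_k}.
\end{equation}
As in linearization methods for composite problems \cite{VDJF}, this single constraint is placed inside the FW subproblem. We look for $\Z_k\in\cc$ with
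\begin{equation}\label{sub}
\ip{\M+\hat\Y_k,\Z_k-\X^\star}\le\epsilon/4,\qquad a_k(\Z_k)\le\delta^2/4 .
\end{equation}
Lemma \ref{lem:sub} finds such a point with a few Lanczos runs, without knowing $\X^\star$.

\begin{algorithm}[h]
\caption{Zeroth-order FW with Lanczos steps}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $\X_1=\X_0$, $\Y_0=0$, parameters $K,b,b',J,\nu,\beta,\rho$. Select the reference sample.
\For{$k=1,\dots,K$}
\State Compute $\Y_k$ by \eqref{track} and $a_k$ by \eqref{cut}.
\State Compute $\Z_k\in\cc$ by the procedure of Lemma \ref{lem:sub}, and set $\Z_k'=(1-\nu)\Z_k+\nu\X_0$.
\State Update $\X_{k+1}=\X_k+\eta_k(\Z'_k-\X_k)$ with $\eta_k=2/(k+1)$.
\EndFor
\State \Return $\X_{K+1}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
The class of instances is defined by the following assumptions.
\begin{assumption}\label{a1}
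(\emph{Smoothness}) The function $f$ is convex, and each $\nabla f(\cdot,\xi)$ is $L$-Lipschitz on $\cc$ in the Frobenius norm.
\end{assumption}
\begin{assumption}\label{a2}
(\emph{Variance}) For $\X\in\cc$, $\E\nabla f(\X,\xi)=\nabla f(\X)$ and $\E\norm{\nabla f(\X,\xi)-\nabla f(\X)}_F^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a3}
(\emph{Constraints}) The problem is feasible, and $\norm{\bG(\xi)}^2\le L_G$ almost surely.
\end{assumption}
\begin{assumption}\label{a4}
(\emph{Gradient scale}) $\norm{\nabla f(\X_0)}\le\Lambda$, where $\Lambda\ge\max\{\sigma,\epsilon\}$.
\end{assumption}
The first three are also made in \cite{AR}. The last introduces a parameter on which the complexity must depend (Remark 3). Note that $\norm{\nabla f}\le\Gamma$ on $\cc$.

\begin{lemma}\label{lem:ref}
Suppose $\tau\le\beta\Lambda/j_0$. Selecting the reference takes $\cO(NJj_0)$ SZO calls, and
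\[
\E\norm{\M-\nabla f(\X_0)}_F^2\le\tfrac43\sigma^2,\qquad \Pr(\norm\M>8\Lambda)\le4^{-J}+2J\beta\sqrt N .
\]
\end{lemma}

\begin{lemma}\label{lem:sub}
Suppose $\tau\le\beta\epsilon/192$. There is a procedure that always returns a point $\Z_k\in\cc$ and runs $\cO(\log^2(2K_0\Lambda/\epsilon))$ randomized tests. Each test uses $\cO(N\sqrt{\Lambda/\epsilon}\,\log(\Lambda/(\beta\epsilon)))$ SZO calls. If $\norm\M\le8\Lambda$, then each test fails with conditional probability at most $2\beta\sqrt N$, and \eqref{sub} holds when none fails.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:sub}. The next one shows that the tracker is accurate in the spectral norm, which is all that linear minimization over $\cc$ requires.

\begin{lemma}\label{lem:track}
Suppose $\tau\le\beta\Lambda/j_0$ and $\rho\le\nu/(2N)$. Then all queries lie in $\cc$, and for $k\le K$,
\[
\E\norm{\M+\Y_k-\nabla f(\X_k)}\le C(\sigma+L)\sqrt{\frac{N\log N}{kb}}+KL\rho m .
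\]
\end{lemma}
\begin{IEEEproof}
The Frobenius ball of radius $1/(2N)$ about $\X_0$ lies in $\cc$, and every iterate lies in $(1-\nu)\cc+\nu\X_0$. This gives the first claim.

By \eqref{fd}, finite differences change a summand of \eqref{track} by at most $KL\rho\norm{\W_{k,i}}_F^2$ in norm. Since $\Y_k$ is the average of $kb$ summands, they contribute at most $KL\rho m$ in expectation. It remains to treat exact inner products.

Let $\mathbf S_{k,i}=\ip{\bD_k(\xi_{k,i}),\W_{k,i}}\W_{k,i}$. Its conditional mean is $k\nabla f(\X_k)-(k-1)\nabla f(\X_{k-1})-\M$. These means telescope, so $\M+\Y_k-\nabla f(\X_k)$ is the average of $kb$ martingale differences. Because $\norm{\X_k-\X_{k-1}}_F\le2\sqrt2/k$,
\[
\norm{\bD_k(\xi)}_F\le\norm{\nabla f(\X_0,\xi)-\M}_F+3\sqrt2L .
\]
Lemma \ref{lem:ref} then gives $\E\norm{\bD_k(\xi)}_F^2\le C(\sigma+L)^2$. For fixed $\bD$ we have $\E\ip{\bD,\W}^4=3\norm\bD_F^4$, and $\E\norm\W^4\le CN^2$. By Cauchy-Schwarz, $\E\norm{\mathbf S_{k,i}}^2\le CN(\sigma+L)^2$. Finally, martingale differences $\mathbf D_i\in\mathbb S^N$ satisfy $\E\norm{\sum_i\mathbf D_i}^2\le C\log N\sum_i\E\norm{\mathbf D_i}^2$ \cite{JN}. The claim follows.
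\end{IEEEproof}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a4}, the parameters of Algorithm \ref{alg} can be chosen so that it is $(\epsilon,\delta)$-accurate and makes
\[
\tO\Big(N\Big(\frac{(\sigma+L)^2}{\epsilon^2}+K_0\sqrt{\frac\Lambda\epsilon}\Big)\Big)
\]
SZO calls, all at points of $\cc$. For $\ps$ it draws $\cO(K_0(1+L_G/\delta^2))$ constraint samples.
\end{thm}
\begin{IEEEproof}
Take
\[
K=\lceil32K_0\rceil,\quad b=1+\Big\lceil\frac{CN\log N\,(\sigma+L)^2}{K\epsilon^2}\Big\rceil,\quad b'=1+\Big\lceil\frac{8L_G}{\delta^2}\Big\rceil,\quad \nu=\min\Big\{\frac\epsilon{16\Gamma},\frac{\delta^2}{96L_G}\Big\}.
\]
Let $\mathcal E$ be the event that $\norm\M\le8\Lambda$ and no test fails. Choose $J=\lceil\log_4(2/\nu)\rceil$, and then choose $\beta$ so that $\Pr(\mathcal E^c)\le\nu$ by a union bound. Last, choose $\rho$ to meet the hypotheses of Lemmas \ref{lem:ref}--\ref{lem:track} and $KL\rho m\le\epsilon/32$. Both $\beta$ and $\rho$ can be inverse polynomial in $NK_0\Lambda/\epsilon$. The stated counts follow from Lemmas \ref{lem:ref} and \ref{lem:sub}, together with the $6Kb$ calls made by the tracker.

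\emph{Optimality gap.} Let $r_k=\norm{\M+\Y_k-\nabla f(\X_k)}$. Lemma \ref{lem:track} gives $\E r_k\le(\epsilon/16)\sqrt{K/k}$. On $\mathcal E$ we have $\norm{\nabla f(\X_k)-\M}\le9\Gamma$, so replacing $\Y_k$ by $\hat\Y_k$ does not increase this error. Hence $\ip{\nabla f(\X_k),\Z_k-\X^\star}$ is at most $\epsilon/4+2r_k$ on $\mathcal E$, and it is always at most $2\Gamma$. Therefore
\[
e_k:=\E\ip{\nabla f(\X_k),\Z_k'-\X^\star}\le\frac\epsilon4+2\E r_k+4\Gamma\nu\le\frac\epsilon2+\frac\epsilon8\sqrt{K/k}.
\]
For $h_k=\E f(\X_k)-f(\X^\star)$, smoothness and convexity give $h_{k+1}\le(1-\eta_k)h_k+\eta_ke_k+L\eta_k^2$. Multiplying by $k(k+1)$ and summing,
\[
h_{K+1}\le\sum_{k=1}^K\frac{2k\,e_k}{K(K+1)}+\frac{4L}{K+1}\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon8\le\epsilon .
\]

\emph{Constraint violation.} Let $\mathbf r$ be the difference between $\bG(\xi)\X$ and its projection onto $\cX(\xi)$. Then $\nabla v(\X,\xi)=2\bG(\xi)^*\mathbf r$, and this gradient is $2L_G$-Lipschitz. Since $\bG(\xi)\X^\star\in\cX(\xi)$, almost surely
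\begin{equation}\label{vfacts}
v\le2L_G,\qquad\norm{\nabla v}_F^2\le4L_Gv,\qquad\ip{\nabla v(\X,\xi),\X^\star-\X}\le-2v(\X,\xi)\qquad\text{on }\cc.
\end{equation}
In particular $a_k(\X^\star)\le0$, and $|a_k|\le8L_G$ on $\cc$. It follows from \eqref{sub} that $\E a_k(\Z'_k)\le\delta^2/4+24L_G\nu\le\delta^2/2$.

Let $V(\X)=\E v(\X,\xi)$ and $V_k=\E V(\X_k)$. By \eqref{vfacts}, $\E\norm{\nabla v_k(\X_k)-\nabla V(\X_k)}_F^2\le4L_GV_k/b'$. Using \eqref{cut},
\[
\E\ip{\nabla V(\X_k),\Z'_k-\X_k}\le\frac{\delta^2}2-2V_k+\sqrt{\frac{8L_GV_k}{b'}}\le\frac{\delta^2}2-V_k+\frac{2L_G}{b'}\le\frac{3\delta^2}4-V_k .
\]
Thus $V_{k+1}\le(1-\eta_k)V_k+\frac34\eta_k\delta^2+2L_G\eta_k^2$. The same summation gives $V_{K+1}\le\frac34\delta^2+8L_G/(K+1)\le\delta^2$. Jensen's inequality now yields \eqref{acc}.
\end{IEEEproof}

\noindent\textit{Remark 1:} Algorithm \ref{alg} is designed to save function values. It uses mini-batches and dense factorizations of known matrices, and we claim no gain in running time. For $\pd$ with fixed constants, its count improves on that of \cite{AR} once $N$ exceeds $\sqrt{\Lambda/\epsilon}$ by logarithmic factors.

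\section{Lower Bounds}\label{sec:lower}
Let $\bA$ have independent standard normal entries, let $\bH_0=(\bA+\bA^\top)/\sqrt{2N}$, and let
\[
\bH:=\bH_0-\frac{\tr\bH_0}N\,\bI .
\]
Then $\bH$ is an isotropic Gaussian element of the space $\mathbb S_0^N$ of traceless symmetric matrices. That space has dimension $d=m-1\ge N^2/2$.

A \emph{measurement algorithm} chooses matrices $\W_1,\dots,\W_q$ one after another and observes $\ip{\bH,\W_i}$ exactly. Each choice may depend on its random seed and on all earlier answers. We may project each $\W_i$ onto $\mathbb S_0^N$, orthonormalize the results and discard redundant queries. What the algorithm has learned is then the matrix
\[
\bar\bH:=P\bH=\sum_i\ip{\bH,\W_i}\W_i ,
\]
where $P$ is the orthogonal projection onto the span of the queries.

The spectrum of $\bH$ essentially fills $[-2,2]$. We show that a good solution of small Frobenius norm forces $\bar\bH$ to have many eigenvalues near the ends of this interval, and that each such eigenvalue is expensive.

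\subsection{An Inequality for Adaptive Measurements}
\begin{thm}\label{thm:key}
For every measurement algorithm with at most $q$ queries and every $p\ge2$,
\[
\E\norm{\bar\bH}_p^p\le\frac{pq}d\,\E\norm\bH_p^p .
\]
\end{thm}
\begin{IEEEproof}
Let $\mathcal T$ consist of the seed and all answers, and let $\bH'$ be an independent copy of $\bH$. Given $\mathcal T$, the matrix $\bH$ has the law of $\bar\bH+\Y$, where $\Y:=\bH'-P\bH'$. This follows by induction on the queries. Given the past, the next query is a fixed unit vector in the unobserved subspace, and the component of an isotropic Gaussian along it is independent of the other components.

Write $\varphi=\norm\cdot_p^p$. The Clarkson-McCarthy inequality \cite{McC} states that, for $p\ge2$ and all matrices $\bA,\bB$,
\[
\varphi(\bA+\bB)+\varphi(\bA-\bB)\ge2\varphi(\bA)+2\varphi(\bB).
\]
Given $\mathcal T$, the matrices $\Y$ and $-\Y$ have the same law. Hence
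\begin{equation}\label{super}
\E[\varphi(\bH)\mid\mathcal T]\ge\varphi(\bar\bH)+\E[\varphi(\Y)\mid\mathcal T].
\end{equation}
Adaptivity plays no role in the last term, because $P$ is independent of $\bH'$. Convexity of $\varphi$ gives $\varphi(\Y)\ge\varphi(\bH')-\ip{\nabla\varphi(\bH'),P\bH'}$, and so
\begin{equation}\label{convex}
\E[\varphi(\Y)\mid\mathcal T]\ge\E\varphi(\bH)-\sum_iQ(\W_i),\qquad Q(\W):=\E\big[\ip{\nabla\varphi(\bH'),\W}\ip{\bH',\W}\big].
\end{equation}
The quadratic form $Q$ on $\mathbb S^N$ is invariant under orthogonal conjugation. It is therefore a linear combination of $\tr\W^2$ and $(\tr\W)^2$, and equals $\alpha\norm\W_F^2$ on $\mathbb S^N_0$ for some $\alpha$. Summing over an orthonormal basis of $\mathbb S^N_0$ and using that $\varphi$ is homogeneous of degree $p$,
\[
\alpha d=\E\ip{\nabla\varphi(\bH'),\bH'}=p\,\E\varphi(\bH).
\]
Thus $\sum_iQ(\W_i)\le(pq/d)\,\E\varphi(\bH)$. Insert \eqref{convex} into \eqref{super}, take expectations, and cancel $\E\varphi(\bH)$.
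\end{IEEEproof}

To apply the theorem we need standard facts about the spectral edge, collected in the next lemma and derived in Appendix \ref{app:goe}. Let $\mu_k(\bA)$ denote the average of the $k$ largest eigenvalues of $\bA$.

\begin{lemma}\label{lem:goe}
There are absolute constants $c_1,C$ such that:

(a) $\E\norm\bH_p^p\le CN2^pp^{-3/2}$ for every even $p$ with $2\le p\le c_1N^{2/3}$;

(b) $\E(\norm\bH-2)_+\le CN^{-2/3}$, and $\E|\mu_k(\bH)-2|\le C(k/N)^{2/3}$ for $1\le k\le N$.
\end{lemma}

\begin{lemma}\label{lem:master}
Let $p$ be even with $2\le p\le c_1N^{2/3}$. If a measurement algorithm with at most $q$ queries returns $\X\in\cc$, then
\[
\E\Psi\le\frac{C(q+1)}{N\sqrt p},\qquad\text{where }\ \Psi:=\frac{|\ip{\bH,\X}/2|^p}{\norm\X_F^2}\ \text{ and }\ \Psi:=0\text{ if }\X=0.
\]
\end{lemma}
\begin{IEEEproof}
Append $\X$ as one more query, so that $\ip{\bH,\X}=\ip{\bar\bH,\X}$. H\"older's inequality, interpolation and $\norm\X_1\le1$ give
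\[
|\ip{\bar\bH,\X}|^p\le\norm{\bar\bH}_p^p\,\norm\X_{p/(p-1)}^p\le\norm{\bar\bH}_p^p\,\norm\X_1^{p-2}\norm\X_F^2\le\norm{\bar\bH}_p^p\,\norm\X_F^2 .
\]
So $\Psi\le2^{-p}\norm{\bar\bH}_p^p$. By Theorem \ref{thm:key} and Lemma \ref{lem:goe}(a), $\E\Psi\le\frac{2p(q+1)}{N^2}\cdot CNp^{-3/2}$.
\end{IEEEproof}

\subsection{Leading Eigenvectors}
In both applications below we will have $0<\gamma\le1/128$ and $N\ge C_1k\gamma^{-3/2}$, with $C_1$ a large absolute constant. Let $p$ be the even integer in $[1/\gamma,1/\gamma+2)$. For $C_1$ large enough, Lemma \ref{lem:master} applies to this $p$, and Lemma \ref{lem:goe}(b) gives
\begin{equation}\label{edge}
\E(\norm\bH-2)_+\le\gamma,\qquad\E|\mu_k(\bH)-2|\le\gamma,\qquad\Pr(\norm\bH>3)\le\gamma .
\end{equation}
An algorithm with a budget of $q$ queries may be run on an input outside its class. If it then tries to exceed the budget or gives no valid answer, we let it return a fixed valid output.

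\begin{corollary}\label{cor:pca}
Let $0<\gamma\le1/128$ and $N\ge C_1k\gamma^{-3/2}$. Suppose a randomized algorithm makes at most $q$ adaptive linear measurements of $\M\in\mathbb S^N$. Suppose that, whenever $\norm\M\le1$, it returns with probability at least $1/2$ an $N\times k$ matrix $\bU$ with orthonormal columns and $\frac1k\tr(\bU^\top\M\bU)\ge\mu_k(\M)-\gamma$. Then $q\ge cNk/\sqrt\gamma$.
\end{corollary}
\begin{IEEEproof}
Take $\M=\bH/3$ and $\X=\bU\bU^\top/k$, so that $\norm\X_F^2=1/k$. By \eqref{edge}, with probability at least $3/4$ we have $\norm\bH\le3$ and $\mu_k(\bH)\ge2-8\gamma$. Hence $\ip{\bH,\X}\ge2-11\gamma$ with probability at least $3/8$. It follows that $\E\Psi\ge\frac38k(1-\frac{11}2\gamma)^p\ge ck$. Now apply Lemma \ref{lem:master}.
\end{IEEEproof}

Block Lanczos applied to $\M+\bI$ solves this problem with $\cO(k\gamma^{-1/2}\log N)$ products \cite{MM}. That is $\cO(Nk\gamma^{-1/2}\log N)$ measurements, so the corollary is tight up to the logarithm.

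\subsection{Lower Bound for $\pd$ and $\ps$}
\begin{thm}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $\sigma\le\Lambda$, $\epsilon\le\Lambda/128$ and $N\ge C_0K_0(\Lambda/\epsilon)^{3/2}$. Suppose a randomized algorithm with SZO complexity $q$ is $(\epsilon,\delta)$-accurate on the instances of $\pd$ that satisfy Assumptions \ref{a1}--\ref{a4}. Then
\[
\text{(a)}\quad q\ge cNK_0\sqrt{\Lambda/\epsilon},\qquad\qquad\text{(b)}\quad q\ge cN\sigma^2/\epsilon^2 .
\]
Both bounds hold even if the constraint is known in advance and queries outside $\cc$ are allowed. The instances for (a) are noiseless, and their objective is linear unless $L/\epsilon>\max\{1,L_G/\delta^2\}$.
\end{thm}
\begin{IEEEproof}
(a) Put $\gamma=\epsilon/\Lambda$, $\kappa=\max\{1,L/\epsilon,L_G/\delta^2\}$ and $k=\lceil\kappa\rceil$. Then $K_0/3\le k\le2\kappa\le2K_0$, so \eqref{edge} holds for $C_0\ge2C_1$. Use the first of the following cases that applies.
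\begin{enumerate}
\item If $\kappa=1$, let $f(\X)=-\frac\Lambda4\ip{\bH,\X}$, with no affine constraint.
\item If $\kappa=L_G/\delta^2$, use the same $f$. Let $\bG\X=\sqrt{L_G}\,\X$, and let $\cX$ be the Frobenius ball of radius $\sqrt{L_G/k}$ about the origin.
\item If $\kappa=L/\epsilon$, let $f(\X)=-\frac\Lambda4\ip{\bH,\X}+\frac L2\norm\X_F^2$, with no affine constraint.
\end{enumerate}
In each case $f(\X,\xi)=f(\X)$, so an SZO call is one linear measurement of $\bH$. If $\norm\bH\le3$, the instance is in the class, because $\norm{\nabla f(\X_0)}\le\frac34\Lambda+\frac{k\epsilon}{2N}\le\Lambda$.

Let $\E'$ denote expectation conditional on $\norm\bH\le3$, an event of probability at least $1/2$. By \eqref{edge}, $\E'\mu_k(\bH)\ge2-2\gamma$ and $\E'\norm\bH\le2+2\gamma$. The projector onto the $k$ leading eigenvectors of $\bH$, divided by $k$, is feasible and has squared Frobenius norm $1/k$. Hence $f(\X^\star)\le-\frac\Lambda4\mu_k(\bH)+\frac\epsilon2$ in all three cases. By \eqref{acc}, the output $\X$ satisfies
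\begin{equation}\label{lb1}
\E'\ip{\bH,\X}\ge\E'\mu_k(\bH)-6\gamma\ge2-8\gamma .
\end{equation}
We also have
\begin{equation}\label{lb2}
\E'\norm\X_F\le\sqrt{10/k}.
\end{equation}
In case 1 this is trivial. In case 2 the violation equals $\sqrt{L_G}(\norm\X_F-k^{-1/2})_+$, so $\E'\norm\X_F\le k^{-1/2}+\delta/\sqrt{L_G}\le(1+\sqrt2)k^{-1/2}$. In case 3,
\[
\frac L2\E'\norm\X_F^2\le\frac{3\epsilon}2+\frac\Lambda4\E'\big[\norm\bH-\mu_k(\bH)\big]\le\frac{5\epsilon}2 ,
\]
and $\epsilon/L\le2/k$.

Now $|\ip{\bH,\X}|/2=\Psi^{1/p}\norm\X_F^{2/p}$. Apply H\"older's inequality, and then Jensen's inequality with the exponent $2/(p-1)\le1$. With \eqref{lb1}, \eqref{lb2} and Lemma \ref{lem:master}, this gives
\[
e^{-5}\le(1-4\gamma)^p\le\E'\Psi\cdot\big(\E'\norm\X_F^{2/(p-1)}\big)^{p-1}\le\E'\Psi\cdot(\E'\norm\X_F)^2\le\frac{C(q+1)}{Nk\sqrt p}.
\]
Since $p\ge\Lambda/\epsilon$ and $k\ge K_0/3$, part (a) follows for $C_0$ large.

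(b) This part is a standard Bayesian argument in the spirit of \cite{DJWW}. Let $n=N-1$ and $t=8\epsilon$, and assume $\sigma>0$. Identify $\mathbb R^n$ with $\be_N^\perp$ and put $\bB(\bw)=\bw\be_N^\top+\be_N\bw^\top$. This matrix has extreme eigenvalues $\pm\norm\bw$ and Frobenius norm $\sqrt2\norm\bw$. For $\X\in\cc$ we can therefore write $\ip{\bB(\bw),\X}=\ip{\bw,\bx}$, where $\bx$ is determined by $\X$ and $\norm\bx\le1$.

Draw $\bth\sim\mathcal N(0,t^2\bI/n)$. Let $f(\X,\xi)=-\ip{\bB(\bth+\xi),\X}$ with $\xi\sim\mathcal N(0,\sigma^2\bI/(2n))$, and impose no affine constraint. The optimal value is $-\norm\bth$, and the instance is in the class when $\norm\bth\le\Lambda$. So the output satisfies
\begin{equation}\label{lb3}
\E\ip{\bth,\bx}\ge\E\norm\bth-\epsilon-2\E\big[\norm\bth\mathbf 1_{\norm\bth>\Lambda}\big]\ge\frac{3t}4-\epsilon-\frac{2t^2}\Lambda\ge\frac t2 .
\end{equation}
Orthonormalize the directions queried on each sample separately. Every informative answer is then $\ip{\bw_i,\bth}$ plus fresh Gaussian noise of variance $\sigma^2/(2n)$, where $\bw_i$ is a unit vector determined by the past. The posterior law of $\bth$ is Gaussian. Denote its mean by $\bar\bth$. Its covariance is
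\[
\boldsymbol\Sigma=\frac{t^2}n\Big(\bI+\frac{2t^2}{\sigma^2}\sum_i\bw_i\bw_i^\top\Big)^{-1}\succeq\frac{t^2}n\Big(\bI-\frac{2t^2}{\sigma^2}\sum_i\bw_i\bw_i^\top\Big).
\]
Hence $\E\norm{\bar\bth}^2=t^2-\E\tr\boldsymbol\Sigma\le2t^4q/(n\sigma^2)$. Also $\E\ip{\bth,\bx}=\E\ip{\bar\bth,\bx}\le(\E\norm{\bar\bth}^2)^{1/2}$. Comparing with \eqref{lb3} gives $q\ge n\sigma^2/(512\epsilon^2)$.
\end{IEEEproof}

\noindent\textit{Remark 2:} Part (a) is a product of three costs: $K_0$ iterations, $\sqrt{\Lambda/\epsilon}$ Lanczos steps per iteration, and $N$ values per step. In case 2 the gradient of the objective never changes, which seems the most favorable situation for reusing earlier work. Even there, the three costs multiply. The theorem does not rule out savings by constant factors, such as those reported for trimming in \cite{AR}.

\noindent\textit{Remark 3:} The class grows with $\Lambda$, and part (a) uses only noiseless instances. Applying it with $\sigma=0$ and a smaller $\Lambda$ gives
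\[
q\ge cNK_0\min\big\{\sqrt{\Lambda/\epsilon},\,(N/K_0)^{1/3}\big\}\qquad\text{for all }N\ge CK_0\text{ and }\epsilon\le\Lambda/128.
\]
Without any bound on the gradient, order $m^{2/3}$ values are therefore necessary at fixed accuracy. So the factor $\sqrt m$ in Theorem \ref{thm:upper} cannot be obtained from Assumptions \ref{a1}--\ref{a3} alone.

\section{Conclusion}
For fixed positive problem constants, small $\epsilon$ and sufficiently large $N$, the SZO complexity of both $\pd$ and $\ps$ over the trace-bounded semidefinite cone is $N(\epsilon^{-2}+\delta^{-2}\epsilon^{-1/2})$ up to logarithms. In that regime, making the constraints random does not raise the number of function values by more than logarithmic factors. Frank-Wolfe steps computed by Lanczos are then nearly optimal among all methods that use function values and return a solution matrix.

Several cases remain open. The bounds need not match when $N$ is smaller than $K_0(\Lambda/\epsilon)^{3/2}$. The term $NL^2/\epsilon^2$ in Theorem \ref{thm:upper} has no counterpart in Theorem \ref{thm:lower}. The lower bound also does not cover algorithms that only estimate the optimal value.

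\appendices
\section{Proofs of Lemmas \ref{lem:ref} and \ref{lem:sub}}\label{app:sub}
For a uniform unit vector $\bg\in\mathbb R^N$ and a fixed unit vector $\bw$, the density of $\ip{\bg,\bw}$ is at most $\sqrt{N/(2\pi)}$. Thus
\begin{equation}\label{anti}
\Pr(|\ip{\bg,\bw}|<2\beta)\le2\beta\sqrt N .
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ref}]
By Chebyshev's inequality, a candidate has $\norm\M\le\Lambda+2\sigma\le3\Lambda$ with probability at least $3/4$. Such a candidate is accepted, since $\tau\le\Lambda$. The $i$th candidate is therefore drawn with probability at most $4^{1-i}$, and it is independent of that event. Summing $4^{1-i}\sigma^2$ proves the first bound. All candidates are rejected with probability at most $4^{-J}$.

Now let a candidate have $\norm\M>8\Lambda$, and let $\bw$ be a unit eigenvector for its eigenvalue of largest modulus. We have
\[
\norm{\tilde\M^{j_0}-\M^{j_0}}\le\norm\M^{j_0}\big((1+\tau/\norm\M)^{j_0}-1\big)\le\beta\norm\M^{j_0}.
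\]
If $|\ip{\bg,\bw}|\ge2\beta$, then $\norm{\tilde\M^{j_0}\bg}\ge\beta\norm\M^{j_0}>(4\Lambda)^{j_0}$ and the candidate is rejected. Inequality \eqref{anti} and a union bound finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sub}]
Put $\Lambda_1=8\Lambda$, $\epsilon_1=\epsilon/8$ and $\zeta=\epsilon_1/(24\Lambda_1)$, so that $\tau\le\beta\zeta\Lambda_1$. All loops below have fixed budgets, and the procedure returns $0$ if a required bracket is missing. For the analysis, assume $\norm\M\le\Lambda_1$.

\emph{Step 1: a threshold test.} Let $\bB$ be a known symmetric matrix of any norm. Let $\lambda=\lambda_{\min}(\M+\bB)$, which lies in $I=[\lambda_{\min}(\bB)-\Lambda_1,\lambda_{\min}(\bB)+\Lambda_1]$. We precondition by the known part, in the manner of \cite{MS}, so that the cost does not depend on $\norm\bB$. For $\theta\in I$ set
\[
\bT=\bB+(2\Lambda_1-\theta)\bI\succeq\Lambda_1\bI,\qquad\bR=\bT^{-1/2}(2\Lambda_1\bI-\M)\bT^{-1/2},
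\]
and define $\tilde\bR$ in the same way from $\tilde\M$. Then $\tilde\bR\succeq0$ and $\norm{\tilde\bR-\bR}\le\beta\zeta$.

The test draws a uniform unit vector $\bg$. It \emph{passes} if $\operatorname{span}\{\bg,\tilde\bR\bg,\dots,\tilde\bR^j\bg\}$ contains some $\bw\ne0$ with $\bw^\top\tilde\bR\bw\ge\norm\bw^2$. This is decided with $j+1$ products. If the test passes, normalizing $\bT^{-1/2}\bw$ gives a unit vector $\bv$ with
\begin{equation}\label{witness}
\bv^\top(\M+\bB)\bv\le\theta+\tau .
\end{equation}
We say that the test \emph{fails} if $\theta\ge\lambda+\epsilon_1/4$ and it does not pass.

Suppose $\theta\ge\lambda+\epsilon_1/4$, and let $\bv$ be a unit eigenvector of $\M+\bB$ for $\lambda$. Then
\[
\bv^\top\bT\bv+\epsilon_1/4\le\bv^\top(2\Lambda_1\bI-\M)\bv\le3\Lambda_1,
\]
so $\lambda_{\max}(\bR)\ge1+2\zeta$. Let $\bw^\star$ be a leading unit eigenvector of $\bR$. It is determined before $\bg$ is drawn. Let $\boldsymbol\Pi$ be the spectral projector of $\tilde\bR$ for $[1+\zeta,\infty)$. From $\norm{(\tilde\bR-\lambda_{\max}(\bR)\bI)\bw^\star}\le\beta\zeta$ we get $\norm{(\bI-\boldsymbol\Pi)\bw^\star}\le\beta$. By \eqref{anti}, $\norm{\boldsymbol\Pi\bg}\ge\beta$ except with probability $2\beta\sqrt N$.

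Let $T_j$ be the Chebyshev polynomial and take $\bw=T_j(\tilde\bR)\bg$. Since $|T_j|\le1$ on $[0,1]$ and $T_j$ increases on $[1,\infty)$,
\[
\bw^\top(\tilde\bR-\bI)\bw\ge\zeta\beta^2T_j(1+\zeta)^2-1\ge\tfrac14\zeta\beta^2(1+\sqrt{2\zeta})^{2j}-1 .
\]
This is positive for $j=\lceil C\zeta^{-1/2}\log(1/(\beta\zeta))\rceil$. The cost and failure probability of a test are therefore as claimed. From now on suppose that no test fails.

\emph{Step 2: linear minimization.} Bisect $I$, moving the upper end $\theta_+$ when the test passes and the lower end otherwise. We always hold a vector $\bv$ satisfying \eqref{witness} for $\theta_+$. Initially it is a bottom eigenvector of $\bB$. The lower end never exceeds $\lambda+\epsilon_1/4$. After $\cO(\log(2\Lambda/\epsilon))$ tests, $\theta_+\le\lambda+\epsilon_1/2$. Return $\Z=\bv\bv^\top$ if $\theta_+<0$, and $\Z=0$ otherwise. In both cases
\begin{equation}\label{lmo}
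\ip{\M+\bB,\Z}\le\min\{\lambda,0\}+\epsilon_1=\min_{\X\in\cc}\ip{\M+\bB,\X}+\epsilon_1 .
\end{equation}

\emph{Step 3: the constraint.} Recall from \eqref{vfacts} that $a_k(\X^\star)\le0$ and $|a_k|\le8L_G$ on $\cc$. Put $s=\delta^2/4$ and $u(\Z)=\ip{\M+\hat\Y_k,\Z-\X^\star}$, so that $|u|\le52\Gamma$ on $\cc$. For $y\ge0$, let $\Z(y)$ be the output of Step 2 with $\bB=\hat\Y_k+y\nabla v_k(\X_k)$. Comparing with $\X^\star$ in \eqref{lmo},
\begin{equation}\label{lagr}
u(\Z(y))+y\,a_k(\Z(y))\le\epsilon_1 .
\end{equation}
If $a_k(\Z(0))\le s$, return $\Z(0)$. Otherwise, \eqref{lagr} gives $a_k(\Z(\bar y))\le s$ for $\bar y=53\Gamma/s$. Bisection on $[0,\bar y]$ finds $y_-<y_+$ with $y_+-y_-\le\epsilon_1/(8L_G)$ and outputs $\Z_\pm$ such that $a_k(\Z_-)>s\ge a_k(\Z_+)$. This takes $\cO(\log(2K_0\Lambda/\epsilon))$ rounds.

Return the convex combination $\Z_k=\omega\Z_-+(1-\omega)\Z_+$ with $a_k(\Z_k)=s$. Averaging \eqref{lagr},
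\[
u(\Z_k)\le\epsilon_1-y_-s-(1-\omega)(y_+-y_-)a_k(\Z_+)\le2\epsilon_1=\epsilon/4 ,
\]
which proves \eqref{sub}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:goe}}\label{app:goe}
(a) Sinai and Soshnikov \cite{SS} proved that
\[
\E\tr\bH_0^p=(1+o(1))\sqrt{8/\pi}\;N2^pp^{-3/2}
\]
along every sequence with $p$ even, $p\to\infty$ and $p=o(N^{2/3})$. For fixed even $p$, Wigner's theorem shows that $N^{-1}\E\tr\bH_0^p$ converges. If (a) were false for $\bH_0$, there would be a sequence with $p/N^{2/3}\to0$ along which $\E\tr\bH_0^p/(N2^pp^{-3/2})\to\infty$. A subsequence with $p$ constant or $p\to\infty$ would contradict one of these two facts. Finally, $\tr\bH_0$ is centered and independent of $\bH$, so Jensen's inequality gives $\E\norm\bH_p^p\le\E\norm{\bH_0}_p^p$.

(b) Bounded $N$ is covered by the choice of $C$. Otherwise let $p$ be the largest even integer not exceeding $c_1N^{2/3}$. For $x\ge0$ we have $(x-2)_+\le(2/p)(x/2)^p$. Part (a) then gives $\E(\norm\bH-2)_+\le CNp^{-5/2}\le CN^{-2/3}$.

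For the second claim we use the tridiagonal model \cite{DE}. The eigenvalues of $\bH_0$ have the law of those of a symmetric tridiagonal matrix with centered diagonal and with $(i,i+1)$ entry distributed as $\chi_{N-i}/\sqrt N$. Let $\ell=\lfloor(N/k)^{1/3}\rfloor$, and split the first $k\ell$ coordinates into $k$ consecutive blocks. On each block take the unit vector proportional to $(\sin(\pi i/(\ell+1)))_{i=1}^\ell$. These $k$ vectors are orthonormal. Since $\E\chi_r\ge\sqrt{r-1}$, each has expected Rayleigh quotient at least
\[
2\cos\Big(\frac\pi{\ell+1}\Big)\sqrt{1-\frac{k\ell}N}\ge2-\frac{\pi^2}{(\ell+1)^2}-\frac{2k\ell}N\ge2-12(k/N)^{2/3}.
\]
By Ky Fan's maximum principle, the same lower bound holds for $\E\mu_k(\bH_0)=\E\mu_k(\bH)$. The claim now follows from $|\mu_k-2|=2(\mu_k-2)_++2-\mu_k$ and $\mu_k(\bH)\le\norm\bH$. \hfill$\blacksquare$

\end{document}
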